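# Positivity of the Pairwise Secret-Key Capacity of a Four-User Generalized Multiple Access Channel Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study pairwise key agreement over a finite memoryless generalized multiple access channel when no public channel is available. Two users transmit and adapt their inputs to what they overhear. Two further users only listen, and they need a key that is hidden from each transmitter separately. We prove that no algorithm can decide, from the rational transition probabilities of the channel, whether the capacity of this key is positive. The number of users is fixed at four, while the alphabets are part of the input. The result holds under both strong and weak secrecy. Consequently, the capacity cannot be approximated within any multiplicative factor, and no computable function bounds the number of feedback rounds needed for a positive rate. The proof constructs channels that check derivations in a rule system, and shows that the capacity is positive exactly when a goal can be derived. Each of these channels yields $\Omega(n/\log n)$ strongly secret bits in $n$ uses, even when its capacity is zero.

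## I. Introduction

The first question about a model of secret-key agreement [2], [3] is whether any positive key rate is possible. For several basic models the answer is a single-letter condition. A wiretap channel has zero secrecy capacity exactly when the eavesdropper's channel is less noisy than the receiver's [4]. With public discussion, a key that must be hidden from a cooperating terminal of a source has a single-letter capacity [5]. With neither discussion nor channel inputs, the answer is governed by the Gács–Körner common part [6]–[8]. For two-way discussion in the presence of an external eavesdropper, multi-letter criteria are given in [9].

Salimi, Bloch, Gabry, Skoglund and Papadimitratos [1] studied a model that has channel inputs but no public channel. Two transmitters and one listener are connected by a generalized discrete memoryless multiple access channel (GDMMAC), and the eavesdroppers are the honest-but-curious users themselves. They obtained inner and outer bounds, and gave an example in which a key rate becomes positive once the transmitters exploit their channel outputs. This raises the question of whether better bounds could identify, for every channel, which keys are feasible.

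We show that this is impossible once the channel has a second listener. It is undecidable whether the two listeners can agree at a positive rate on a key hidden from each transmitter (Theorem 1). The result uses the fourth user, the absence of a public channel, and the assumption that the transmitters do not pool their observations. We do not settle the three-user model of [1].

Uncomputability or undecidability results are known for channels with memory [10], network coding [11], Gaussian networks [12] and quantum capacity [13]. Recent results on discrete relay and interference channels are reviewed in [12]. Hardness of computing a capacity does not make its positivity hard: a discrete relay channel, for example, has a simple connectivity test. The difference between the two questions is also noted in [13], which reports manuscripts proposing an undecidable zero test for quantum capacity. We know of no earlier undecidability result for the positivity of a secret-key capacity of a classical memoryless channel.

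Our channel hands the transmitters shares of a hidden sign, tagged with a logical statement. When the shares are fed back, it applies an inference rule and issues new shares. The listeners obtain a key if the sign reaches a goal statement. The converse has two parts. The first shows that any strategy that reliably delivers the sign contains a valid derivation, with an error threshold independent of the strategy's length. The second shows that a positive rate requires such a delivery. The second part has to use the rate, because any fixed number of secret bits can always be generated (Theorem 3).

Several ingredients come from other areas. Rules that introduce new names are the data dependencies of [14]. The use of two isolated parties as checked memory for a finite device goes back to Feige and Shamir [15], and our shares act like a split-state non-malleable code [16]. Decidability questions for the adaptive use of non-signaling boxes were raised in [17]. Beigi and Gohari [18] proved that bounds on maximal correlation and hypercontractivity survive such use. We reprove the special cases that we need, together with a form of the Friedgut–Kalai–Naor theorem [19]. The retry step in Theorem 3 is modelled on nonlocality distillation [20].

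Section II defines the model and Section III constructs the channels. Section IV states the results and gives examples. The longer proofs are in the appendices.

## II. Pairwise Secret Key Agreement Model

A four-user GDMMAC is a memoryless channel $W(y_1,y_2,y_3,y_4|x_1,x_2)$ with finite alphabets. User $j$ observes $Y_j$, and Users 1 and 2 choose $X_1$ and $X_2$. We consider the key between Users 3 and 4. A code of length $n$ has three components.

- Independent finite random variables $V_1,V_2$, which are the local randomness of the transmitters.
- Encoders that determine $X_{j,t}$ from $(V_j,Y_j^{t-1})$, for $j=1,2$ and $t=1,\dots,n$.
- Key functions that determine $K\in\mathcal K$ from $Y_3^n$ and $\hat K\in\mathcal K$ from $Y_4^n$.

**Definition 1.** A rate $R$ is achievable if, for every $\epsilon>0$ and all large $n$, some code satisfies

$$\tfrac1nH(K)=\tfrac1n\log|\mathcal K|\ge R-\epsilon,\tag{1}$$

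$$\Pr\{K\ne\hat K\}<\epsilon,\tag{2}$$

$$I(K;V_j,Y_j^n)<\epsilon,\qquad j=1,2.\tag{3}$$

The secret-key capacity $C_{34}(W)$ is the supremum of the achievable rates.

These are the requirements of [1, Definition 1], imposed against each of the two remaining users. *Weak secrecy* replaces $\epsilon$ by $n\epsilon$ in (3).

A code has *$D$ rounds* if its time axis splits into $D$ consecutive intervals such that the inputs in each interval depend only on local randomness and on outputs from earlier intervals. Encoders that ignore the feedback, as in the pre-generated keys scheme of [1], have one round. Every code of length $n$ has $n$ rounds.

Logarithms are to base 2, and $H_b$ is the binary entropy function. A *sign* is an element of $\{+1,-1\}$, and $\odot$ denotes the coordinatewise product.

## III. A GDMMAC That Checks Derivations

### A. Rule Systems

A *rule system* $\mathcal R$ has finitely many predicates, each with an arity, and finitely many rules. An *atom* is a predicate together with a list of arguments. A rule consists of premises and one conclusion, all of which are atoms whose arguments are variables. A variable of the conclusion that occurs in no premise is *new*.

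One rule, the *start rule*, has no premises. Every other rule has exactly $k$ premises, which can be arranged by repeating a premise. One of these other rules is the *goal rule*.

Derived atoms have *names* as arguments. To apply a rule, we substitute names, not necessarily distinct, for the variables of its premises, so that every premise becomes an atom already derived. We substitute distinct unused names for the new variables and derive the conclusion.

A *solution* is a finite sequence of applications that ends with the goal rule. An application of the start rule has depth 1. Any other application has depth one more than the largest depth of the applications supplying its premises. The depth of a solution is that of its last application.

If a solution exists, then there is one that uses the start rule only once. To obtain it, identify the corresponding names of all start applications.

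**Lemma 1.** It is undecidable whether a rule system has a solution.

*Proof.* It is undecidable whether two nonempty words $w,w'$ are equal in a semigroup given by finitely many generators and relations $u=v$ [21].

Introduce a binary predicate $E_a$ for each generator $a$. Introduce a predicate $P_v$ of arity $|v|+1$ for each side $v$ of a relation, and two predicates Start and Goal. Let $\mathrm{path}_u(x,y)$ denote the list $E_{u_1}(x,x_1),\dots,E_{u_{|u|}}(x_{|u|-1},y)$. The rules are as follows.

- The start rule concludes $\mathrm{Start}(z_0,\dots,z_{|w|})$.
- For each $i$, $\mathrm{Start}(z_0,\dots,z_{|w|})$ yields $E_{w_i}(z_{i-1},z_i)$, and $P_v(z_0,\dots,z_{|v|})$ yields $E_{v_i}(z_{i-1},z_i)$.
- For each relation $u=v$, read in either direction, $\mathrm{path}_u(z_0,z_{|v|})$ yields $P_v(z_0,\dots,z_{|v|})$.
- The goal rule concludes Goal from $\mathrm{Start}(z_0,\dots,z_{|w|})$ and $\mathrm{path}_{w'}(z_0,z_{|w|})$.

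If $w=w'$, then following a rewriting of $w$ into $w'$ gives a solution.

Conversely, consider a solution, and adjoin an identity to the semigroup. Give the start name $z_i$ the value $w_1\cdots w_i$. Give a new name $z_i$ of $P_v$ the value of $z_0$ times $v_1\cdots v_i$. By induction, whenever $E_a(x,y)$ is derived, the value of $y$ is the value of $x$ times $a$. The premises of the goal rule then give $w=w'$. ∎

### B. Tokens

A finite alphabet cannot hold arbitrarily many names, so the channel represents each name by a random bit, its *color*. A *type* is a predicate with a bit in each argument. Number the types $q=3,\dots,Q$.

Let $M=2Q+1$, and let $N$ be the smallest prime larger than $M^{Q+2}$. Put $a_q=M^q$ and $b_q=qM^q$. The *triples of type $q$* are the following subsets of $\mathbb Z_N$, with their elements taken in the order shown:

$$T(q,i)=\{i,\ i+a_q,\ i+a_q+b_q\},\qquad i\in\mathbb Z_N.\tag{4}$$

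**Lemma 2.**

(a) Two distinct points lie in $T(q,i)$ for at most one pair $(q,i)$.

(b) A real function on $\mathbb Z_N$ that has the same sum on all triples of some type is constant.

(c) A bijection of $\mathbb Z_N$ that maps all triples of some type onto triples is a translation.

The proof is in Appendix A.

A *claim* is a vector $f\in\{0,\pm1\}^{\mathbb Z_N}$ whose support is a triple. Its type is the type of that triple. A *table* is a vector $g\in\{\pm1\}^{\mathbb Z_N}$. A *token* is a pair $(f,g)$ of a claim and a table.

The *value* $\mathrm{val}(f,g)$ is the common value of the three products $f_lg_l$ on the support of $f$, if they agree. Otherwise it is $0$. User 1 will hold claims and User 2 will hold tables.

### C. The Channel

We now define the channel $W_{\mathcal R}$. The input $X_1$ consists of a rule $\rho$ and claims $f^1,\dots,f^k$. The input $X_2$ consists of a rule $\rho'$ and tables $g^1,\dots,g^k$.

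The claims *fit* $\rho$ if some assignment of bits to variables turns the $j$-th premise of $\rho$ into the type of $f^j$, for every $j$. Any claims fit the start rule.

At each use, the channel draws the following independently and uniformly:

- a sign $\Pi$, two signs $S=(S_+,S_-)$ called the *pads*, and a further sign $S_0$;
- a vector $c$ containing one bit $c_z$ for each variable $z$ of $\mathcal R$;
- a position $i\in\mathbb Z_N$ and a table $m$;
- one of the six nonconstant vectors $e\in\{\pm1\}^3$.

It then computes three quantities.

1. The *result* $\pi$. If $\rho=\rho'$ is the start rule, then $\pi=\Pi$. If $\rho=\rho'$ is another rule, the claims fit it, and all tokens $(f^j,g^j)$ have the same value, then $\pi$ is that value. In every other case $\pi=0$.
2. The *output type* $q$. If the claims fit $\rho$, then $q$ is the conclusion of $\rho$ under the fitting assignment, with $c_z$ substituted for each new variable $z$. Otherwise $q=3$.
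3. The *selection* $h$. It equals $\pi$ if $\rho$ is the goal rule, and $0$ otherwise.

Put $\eta=(\pi,\pi,\pi)$ if $\pi\ne0$, and $\eta=e$ if $\pi=0$. Let $u=\eta\odot m|_{T(q,i)}$. The outputs are

$$Y_1=(S,c,i,u),\qquad Y_2=(S,m),\qquad Y_3=S_h,\qquad Y_4=(S,\Pi).\tag{5}$$

The type $q$ depends only on $X_1$ and $c$. User 1 can therefore form the claim $\xi$ with support $T(q,i)$ and entries $u$. The *output token* $(\xi,m)$ has value exactly $\pi$, including when $\pi=0$.

The transition probabilities are rational and computable from $\mathcal R$. Each output is uniform whatever the inputs, so no user can signal to another. Each of $Y_1$ and $Y_2$ is also independent of $\Pi$. Hence, under any code, each transmitter's observation $(V_j,Y_j^n)$ is independent of $\Pi^n$.

## IV. Feasibility of Pairwise Secret Key Agreement

### A. Main Results

**Theorem 1.** No algorithm decides, given a four-user GDMMAC $W$ with rational transition probabilities, whether $C_{34}(W)>0$. The same holds under weak secrecy.

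Theorem 1 follows from Lemma 1 and the next theorem.

**Theorem 2.** Let $\mathcal R$ be a rule system.

(i) If $\mathcal R$ has a solution of length $L$, then $C_{34}(W_{\mathcal R})\ge1/(2L)$.

(ii) If $\mathcal R$ has no solution, then $C_{34}(W_{\mathcal R})=0$, even under weak secrecy.

(iii) If $\mathcal R$ has no solution of depth at most $D$, then codes with $D$ rounds achieve no positive rate, even under weak secrecy.

*Proof of (i).* Take a solution of length at most $L$ with a single start application. We may assume that its length is $L$. At use $t$, both transmitters name its $t$-th rule and submit the output tokens of the uses that derived the premises.

By induction, every output token has value $\Pi_1$, and its type is the derived atom with each name replaced by its color. Thus $Y_{3,L}=S_{L,\Pi_1}$, which User 4 can compute. Given either transmitter's observation, this bit is known if the last two pads are equal and is uniform otherwise.

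Repeat this block $B$ times. As in [22], multiply the resulting bit string by a binary matrix with $r=\lfloor(1/2-\gamma)B\rfloor$ rows. The conditional entropy of the key is the expected rank of the submatrix formed by the blocks with unequal pads.

A random $r\times r'$ binary matrix has rank below $r$ with probability at most $2^{r-r'}$. The number of blocks with unequal pads exceeds $(1-\gamma)B/2$ except with exponentially small probability. Hence some matrices give conditional entropy $r-o(1)$. For large $B$ they have full row rank, so the key is uniform and the leakage vanishes. The two keys always agree. Letting $\gamma\to0$ gives the rate $1/(2L)$. ∎

The converse rests on two propositions. The first says that only a derivation can make the selection depend reliably on $\Pi^n$.

**Proposition 1.** For every $\mathcal R$ there is an $\epsilon_0\in(0,1)$ with the following property. Suppose that a code of any length $n$ with $D$ rounds, a time $t^*$, a pad sequence $s$ and two sign sequences $\varpi_+,\varpi_-$ satisfy

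$$\Pr\{h_{t^*}=\theta\mid S^n=s,\ \Pi^n=\varpi_\theta\}\ge1-\epsilon_0\quad\text{for both signs }\theta.\tag{6}$$

Then $\mathcal R$ has a solution of depth at most $D$.

The proof is in Appendices B and C. The second proposition says that, without such a dependence, the pads reveal almost all of the key.

**Proposition 2.** Suppose that, for a code over $W_{\mathcal R}$, there are signs $\sigma_t=\sigma_t(S^n)$ such that

$$\Pr\{h_t=-\sigma_t\mid Y_4^n\}\le1-\epsilon_0\quad\text{for all }t\text{ and all values of }Y_4^n.\tag{7}$$

Then, for $0<\gamma\le\epsilon_0/4$,

$$\tfrac1nH(K|S^n)\le2H_b(2\gamma)+H_b(\gamma/\epsilon_0)+2^{\lceil1/\gamma\rceil+1}\Pr\{K\ne\hat K\}+\tfrac1n.\tag{8}$$

The proof is in Appendix D.

*Proof of Theorem 2(ii) and (iii).* By Proposition 1, (6) never holds for the codes in question. So, for each $t$ and $s$, one of the two signs is selected with probability below $1-\epsilon_0$ for every value of $\Pi^n$. Calling this sign $-\sigma_t(s)$ gives (7).

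Both transmitters observe $S^n$, so weak secrecy gives $H(K)\le H(K|S^n)+n\epsilon$. By (8), every achievable rate is at most $2H_b(2\gamma)+H_b(\gamma/\epsilon_0)$. Let $\gamma\to0$. ∎

**Corollary 1.** The following hold for four-user GDMMACs with rational transition probabilities.

(a) No algorithm always outputs a rational number within a finite multiplicative factor of $C_{34}(W)$, even if the factor may depend on $W$.

(b) The channels with $C_{34}=0$ are not recursively enumerable. Hence every sound and mechanically checkable system of converse proofs fails to prove $C_{34}=0$ for some channel where it is true.

(c) There is no computable function $D(W)$ such that every channel with $C_{34}(W)>0$ achieves a positive rate with $D(W)$ rounds.

*Proof.* An estimate as in (a) vanishes exactly when the capacity does. For (b), the solvable systems are enumerable, so an enumeration of the zero-capacity channels would decide solvability. For (c), Theorem 2 would make $\mathcal R$ solvable exactly when it has a solution of depth at most $D=D(W_{\mathcal R})$. Such a solution needs at most $1+k+\dots+k^{D-1}$ steps, so a finite search would decide solvability. ∎

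The next result shows that the converse cannot be strengthened to exclude short keys.

**Theorem 3.** For every rule system $\mathcal R$, solvable or not, $n$ uses of $W_{\mathcal R}$ yield a uniform key of $\Omega(n/\log n)$ bits. Its error probability, and its total leakage to each transmitter, tend to zero.

*Proof.* Suppose that User 1 holds a bit $x$ and User 2 holds a bit $y$. In one use they can produce the selection $h=(-1)^{xy}$, as follows. Both name the goal rule, and all variables are colored $0$. For each premise, fix two disjoint triples $T_0,T_1$ of its type. User 1 submits the indicator vector of $T_x$. User 2 submits the table that equals $(-1)^y$ on $T_1$ and $+1$ elsewhere.

Now apply the start rule once, obtaining a token $(\xi,m)$ of value $\Pi$. For every possible token $(f,g)$ of value $-1$, reserve $r$ further uses. In these uses, User 2 sets $y=1$ exactly when $m=g$. User 1 sets $x=1$ exactly when $\xi=f$ and the two pads were equal in all earlier uses reserved for $(f,g)$.

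Let $Z=\prod_tY_{3,t}$ and $\hat Z=\Pi\prod_tS_{t,+}$, where the products run over all reserved uses. If $\Pi=+1$, then $Y_{3,t}=S_{t,+}$ throughout. If $\Pi=-1$, then exactly one factor is flipped, unless the pads are equal in all $r$ uses reserved for the actual token. Hence $\Pr\{Z\ne\hat Z\}\le2^{-r}$.

The sign $Z$ is uniform, and $\hat Z$ is independent of each transmitter's observation. The leakage about $Z$ is therefore at most $H(Z\hat Z)\le H_b(2^{-r})$. Take $r=\lceil2\log n\rceil$ and repeat the procedure independently $\Omega(n/\log n)$ times. The total error probability is at most $1/n$, and the total leakage is at most $nH_b(n^{-2})\to0$. ∎

**Remark 1.** The construction needs the absence of a public channel. If the pads were announced, each transmitter would have a private erasure channel to User 3 through the selection. They could send their shares, and User 3 would learn $\Pi$ for every $\mathcal R$.

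**Remark 2.** The proof does not extend to three users by giving $Y_3$ to a transmitter. Given the pads, that transmitter's output would depend on the other's input. The independence used throughout Appendix B would then fail.

### B. Examples

**Example 1.** Take predicates $R_1,\dots,R_D$ of arity zero. The start rule concludes $R_1$, each $R_d$ with $d<D$ yields $R_{d+1}$, and the goal rule has premise $R_D$. By Theorem 2, the capacity is at least $1/(2D+2)$, but codes with $D$ rounds achieve only rate zero.

**Example 2.** Let the start rule conclude $E(x,y)$, and let the only other rule be a goal rule with premise $E(x,x)$. The two colors of a start token agree half of the time, and User 1 knows when they do. On those occasions, forwarding the token gives $h=\Pi$. Nevertheless the capacity is zero, because the two names are distinct. Adding a rule by which $E(x,y)$ yields $E(x,x)$ raises the capacity to at least $1/6$.

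## Appendix A: Proof of Lemma 2

Let $\mathcal D$ consist of the numbers $\pm a_q,\pm b_q,\pm(a_q+b_q)$ for all $q$. They are distinct modulo $N$. The difference of two points of a triple therefore determines $q$ and the places of the two points within the triple. This proves (a).

For (b), take Fourier transforms on $\mathbb Z_N$. It suffices to show that $1+\zeta^{a_q}+\zeta^{a_q+b_q}\ne0$ for every $N$-th root of unity $\zeta$. A vanishing sum would make $\zeta^{a_q}$ a primitive cube root of unity, which is impossible because $3\nmid N$.

For (c), we first solve $d_1+d_2+d_3\equiv0\pmod N$ in $\mathcal D$. By the choice of $N$, this is an equation over the integers. Let $q$ be the largest type involved. The terms of type $q$ sum to a multiple of $M^q$. The other terms have absolute sum at most $2QM^{q-1}<M^q$. Both sums therefore vanish.

If both groups were nonempty, one would consist of a single nonzero term. So all three terms have type $q$. Since $q\ge3$, the solutions are exactly the orderings of $\pm(a_q,b_q,-a_q-b_q)$.

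Call two points adjacent if they lie in a common triple. By the preceding paragraph, adjacent points $x,y$ have exactly two common neighbors, and these sum to $x+y$.

Let $\phi$ map all triples of type $q$ onto triples, and write $a=a_q$, $b=b_q$. The points $\phi(i+a)$ and $\phi(i+b)$ are the two common neighbors of $\phi(i)$ and $\phi(i+a+b)$. Hence

$$\phi(i+a+b)-\phi(i+b)=\phi(i+a)-\phi(i).$$

Each of $a$ and $b$ generates $\mathbb Z_N$, so $\phi(i)=\lambda i+d$ for some $\lambda,d$.

Now $(\lambda a,\lambda b,-\lambda a-\lambda b)$ is congruent to one of the solutions $(d_1,d_2,d_3)$ above, and $d_2\equiv qd_1$. Since $N>(Q+1)^2M^Q$, we have $d_2=qd_1$ over the integers. This forces $(d_1,d_2)=\pm(a,b)$, so $\lambda=\pm1$. If $\lambda=-1$, then a translate of $\{0,b,a+b\}$ is a triple, which contradicts (a). ∎

## Appendix B: Reliable Tokens Are Copies

### Setting

Fix a code, the values of $V_1,V_2$, a pad sequence $s$, and sequences $\varpi_+,\varpi_-$. Let $\theta$ be a uniform sign, and run the code with $S^n=s$ and $\Pi^n=\varpi_\theta$.

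Write $A_t=(c_t,i_t,u_t)$ and $B_t=m_t$. The inputs at time $t$ are functions of $A^{t-1}$ and $B^{t-1}$, respectively. Let $\mathcal F_t$ be generated by $\theta$ and all channel variables up to time $t$. The result $\pi_t$ is determined by $\mathcal F_{t-1}$.

By construction, each of $A_t$ and $(c_t,i_t,m_t)$ is uniform and independent of $(\mathcal F_{t-1},\eta_t)$. Consequently, each of $A_{t+1}^n$ and $B_{t+1}^n$ is independent of $\mathcal F_t$.

### Correlation Bounds

For nonempty $J\subseteq\mathbb Z_N$, put

$$m_{t,J}=\prod_{j\in J}m_{t,j},\qquad\xi_{t,J}=\prod_{j\in J}\xi_{t,j},\qquad p_{t,J}=E[\xi_{t,J}^2\mid A^{t-1}].$$

Let $p=3/N$, which is less than $1/8$. By Lemma 2(a),

$$p_{t,J}=p\ \text{ if }|J|=1,\qquad p_{t,J}\le p/3\ \text{ if }|J|\ge2,\qquad p_{t,J}=0\ \text{ if }|J|>3.\tag{9}$$

Given $A^{t-1}$, the variables $\xi_{t,J}$ are centered and mutually orthogonal, because $u_t$ is uniform. Given $(\mathcal F_{t-1},A_t)$, the table $m_t$ is uniform off the triple and equals $\eta_t\odot u_t$ on it. The conditional law of $\eta_t$ is symmetric in its three coordinates. Therefore

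$$E[m_{t,J}\mid\mathcal F_{t-1},A_t]=\kappa_{t,J}\,\xi_{t,J},\tag{10}$$

where $|\kappa_{t,J}|\le1$ and $\kappa_{t,J}$ depends only on $\pi_t$ and $|J|$.

Real functions $F(A^n)$ and $G(B^n)$ have orthogonal expansions

$$F=F^\perp+\sum_{t,J}\alpha_{t,J}\xi_{t,J},\qquad G=EG+\sum_{t,J}\beta_{t,J}m_{t,J}.\tag{11}$$

Here $\beta_{t,J}=E[Gm_{t,J}|B^{t-1}]$ and $\alpha_{t,J}=E[F\xi_{t,J}|A^{t-1}]/p_{t,J}$, with $\alpha_{t,J}=0$ when $p_{t,J}=0$. The term $F^\perp$ is the orthogonal remainder. The second expansion is complete because the tables are independent and uniform.

Let $Z$ be $1$ or $\theta$. Using $E[F|\mathcal F_t]=E[F|A^t]$ and then (10), we obtain

$$E[ZF\beta_{t,J}m_{t,J}]=E[Z\kappa_{t,J}\,p_{t,J}\,\alpha_{t,J}\beta_{t,J}].$$

Also $E[\theta F]=0$, because $A^n$ is independent of $\theta$. Hence

$$\max\{|\mathrm{Cov}(F,G)|,\ |E[\theta FG]|\}\le\sum_{t,J}E\big[p_{t,J}|\alpha_{t,J}||\beta_{t,J}|\big].\tag{12}$$

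**Lemma 3.**

(a) For real $F(A^n)$ and $G(B^n)$, we have $E(F-G)^2\ge\frac12(\mathrm{Var}\,F+\mathrm{Var}\,G)$.

(b) If a function of $A^n$ and a function of $B^n$ agree with probability at least $1-\delta$, then both equal one fixed value with probability at least $1-5\delta$.

(c) If events $\mathcal A$ and $\mathcal B$ are determined by $A^n$ and $B^n$, respectively, then $\Pr(\mathcal A\cap\mathcal B)\le\Pr(\mathcal A)^{1/2}\Pr(\mathcal B)^{2/3}$.

*Proof.* By (9), (12) and the Cauchy–Schwarz inequality, $|\mathrm{Cov}(F,G)|\le\sqrt{p\,\mathrm{Var}F\,\mathrm{Var}G}$. This gives (a).

For (b), sum (a) over the indicators of the possible values. If $P$ is the law of the first function, we get $2\delta\ge\frac12(1-\sum_xP(x)^2)$. So some $x$ has $P(x)\ge1-4\delta$, and (b) follows.

For (c) we use Bonami's inequality [23, Ch. 9]. It states that a real function $G$ of independent uniform signs, with Fourier coefficients $\hat G_J$, satisfies $\sum_J2^{-|J|}\hat G_J^2\le\|G\|_{3/2}^2$, where the sum includes $J=\emptyset$.

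Put $F_t=\Pr(\mathcal A|A^t)^{1/2}$ and $G_t=\Pr(\mathcal B|B^t)^{2/3}$. Condition on $\mathcal F_{t-1}$, and let $\hat G_J$ be the coefficients of $G_t$ as a function of $m_t$. By (9) and (10), the second moment of $E[G_t|\mathcal F_{t-1},A_t]$ is at most

$$\hat G_\emptyset^2+\sum_{J\ne\emptyset}p_{t,J}\hat G_J^2\le\sum_J2^{-|J|}\hat G_J^2\le G_{t-1}^2.$$

The second moment of $F_t$ is $F_{t-1}^2$. Cauchy–Schwarz gives $E[F_tG_t|\mathcal F_{t-1}]\le F_{t-1}G_{t-1}$. Iterating over $t$ proves (c). ∎

### The Copying Lemma

A *signed shift* is a map $(\Lambda x)_l=\lambda_lx_{l+d}$, with fixed signs $\lambda_l$ and a fixed $d\in\mathbb Z_N$. Applied to both parts of a token, it preserves the type and the value. We write $x\ne\pm y$ when $x\notin\{y,-y\}$.

**Lemma 4.** There is a function $\omega$, depending only on $N$ and with $\omega(\delta)\to0$ as $\delta\to0$, such that the following holds for all sufficiently small $\delta$. Suppose that a claim $f(A^{t_0-1})$, a table $g(B^{t_0-1})$ and signs $\chi(A^n),\chi'(B^n)$ satisfy

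$$\Pr\{\mathrm{val}(f,g)=\theta\chi\chi'\}\ge1-\delta.$$

Then there are a fixed time $\tau<t_0$ and a signed shift $\Lambda$ such that

$$\Pr\{f\ne\pm\Lambda\xi_\tau\}+\Pr\{g\ne\pm\Lambda m_\tau\}\le\omega(\delta).$$

*Proof.* Below, $o(1)$ refers to $\delta\to0$, with bounds that depend only on $N$. Replace $f$ and $g$ by $\chi f$ and $\chi'g$. This changes neither the conclusion nor the support of $f$.

*Step 1: each coordinate is almost linear.* Put

$$\Delta_l=Ef_l^2+p\,Eg_l^2-2E[\theta f_lg_l].$$

We have $\sum_lf_l^2=3$ and $pN=3$. Moreover, $\theta\sum_lf_lg_l$ equals $3$ with probability at least $1-\delta$ and is always at least $-3$. Hence $\sum_l\Delta_l\le12\delta$.

Fix $l$, and expand $f_l$ and $g_l$ as in (11). By (12),

$$\Delta_l\ge E(f_l^\perp)^2+p(Eg_l)^2+\sum_{t,J}E\Big[p_{t,J}\big(|\alpha_{t,J}|-|\beta_{t,J}|\big)^2+(p-p_{t,J})\beta_{t,J}^2\Big].\tag{13}$$

All terms are nonnegative, so $0\le\Delta_l\le12\delta$ for every $l$.

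By (9) and (13), the sum of $E\beta_{t,J}^2$ over $|J|\ge2$ is $o(1)$. By (13) again, so is the corresponding sum of $E[p_{t,J}\alpha_{t,J}^2]$. Write $j$ for $J=\{j\}$. Then, in $L^2$,

$$f_l=\sum_{t,j}\alpha_{t,j}\xi_{t,j}+o(1),\qquad g_l=\sum_{t,j}\beta_{t,j}m_{t,j}+o(1).$$

In addition, $\sum_{t,j}E(|\alpha_{t,j}|-|\beta_{t,j}|)^2=o(1)$.

*Step 2: each coordinate has one dominant term.* Put $w_{t,j}=E|\beta_{t,j}|$. Lemma 3(a) and the triangle inequality give

$$\sum_{t,j}E(|\beta_{t,j}|-w_{t,j})^2=o(1),\qquad\sum_{t,j}E(|\alpha_{t,j}|-w_{t,j})^2=o(1).$$

Let $Z=\sum_{t,j}w_{t,j}\,\mathrm{sgn}(\beta_{t,j})m_{t,j}$, with $\mathrm{sgn}(0)=1$. Then $\|Z-g_l\|_2=o(1)$, so $\sum w_{t,j}^2=1+o(1)$.

Since $\beta_{t,j}$ depends only on $B^{t-1}$, the signs $\mathrm{sgn}(\beta_{t,j})m_{t,j}$ are independent and uniform. Thus $EZ^8\le105(\sum w_{t,j}^2)^4$, which is bounded. Hölder's inequality then gives $\|Z-g_l\|_4=o(1)$, and therefore

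$$3\Big(\sum w_{t,j}^2\Big)^2-2\sum w_{t,j}^4=EZ^4=1+o(1).$$

So $\sum w_{t,j}^4=1+o(1)$. It follows that one weight $w_{t_l,j_l}$ is $1+o(1)$ and that the squares of the others sum to $o(1)$.

Define

$$\tilde f_l=v_l\,\xi_{t_l,j_l},\qquad\tilde g_l=v_l'\,m_{t_l,j_l},$$

where $v_l=\mathrm{sgn}(\alpha_{t_l,j_l})$ and $v'_l=\mathrm{sgn}(\beta_{t_l,j_l})$. These signs depend on $A^{t_l-1}$ and $B^{t_l-1}$, respectively. The integer-valued variables $\tilde f_l,\tilde g_l$ are within $o(1)$ of $f_l,g_l$ in $L^2$. Hence $(\tilde f,\tilde g)=(f,g)$ with probability $1-o(1)$.

*Step 3: all coordinates come from one token.* Let $\tau=\max_lt_l$, and condition on $(\mathcal F_{\tau-1},c_\tau,\eta_\tau)$. This fixes $\theta$ and the output type $q$. It leaves $(\tilde f,\tilde g)$ a function of the uniform pair $(i_\tau,m_\tau)$.

Call the conditioning *good* if $(\tilde f,\tilde g)$ is a token of value $\theta$ for every value of this pair. The pair takes $N2^N$ values, so the conditioning is good with probability $1-o(1)$.

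Take one good conditioning. Let $n_j$ be the number of indices $l$ with $(t_l,j_l)=(\tau,j)$. The coordinates with $t_l<\tau$ are fixed, and $\tilde f$ always has three nonzero entries. Hence $\sum_{j\in T(q,i)}n_j$ does not depend on $i$, and $n_j$ is constant by Lemma 2(b).

Since $1\le\sum_jn_j\le N$, every $n_j$ equals $1$. Thus all $t_l$ equal $\tau$, and $l\mapsto j_l$ is a bijection. Its inverse maps each $T(q,i)$ onto the support of a claim. Lemma 2(c) gives $j_l=l+d$ for some $d$.

Under any good conditioning, choosing $i_\tau=l+d$ shows that $v_lv_l'\eta_{\tau,1}=\theta$ for every $l$. So the vectors $(v_lv_0)_l$ and $(v'_lv'_0)_l$ agree with probability $1-o(1)$. By Lemma 3(b), both equal a fixed vector $(\lambda_l)_l$ with probability $1-o(1)$. On that event, $\tilde f=v_0\Lambda\xi_\tau$ and $\tilde g=v'_0\Lambda m_\tau$.

Finally, suppose that $\tau\ge t_0$. Then the support of $f$ is determined by $A^{\tau-1}$. Since $i_\tau$ is uniform, this support equals that of $\Lambda\xi_\tau$ with probability at most $1/N$. For small $\delta$ this is a contradiction. ∎

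## Appendix C: Proof of Proposition 1

Write $\epsilon=\epsilon_0$, and take it small in terms of $N$. Average (6) over a uniform $\theta$ and fix favorable values of $V_1,V_2$. We are then in the setting of Appendix B, with $\Pr\{h_{t^*}=\theta\}\ge1-\epsilon$. In particular, $\Pr\{\pi_{t^*}=\theta\}\ge1-\epsilon$.

### Parents and Deviations

Put $\delta=(4N+1)\epsilon$. Call a time $t$ *faithful* if $\Pr\{\pi_t=\theta\chi\chi'\}\ge1-\delta$ for some signs $\chi(A^n)$ and $\chi'(B^n)$.

At a faithful time, the two users name the same rule with probability at least $1-\delta$. By Lemma 3(b), both name one fixed rule $\rho_t$ with probability at least $1-5\delta$. The time $t^*$ is faithful, and $\rho_{t^*}$ is the goal rule.

Suppose that $t$ is faithful and $\rho_t$ is not the start rule. Each input token $(f_t^j,g_t^j)$ then has value $\theta\chi\chi'$ with probability at least $1-6\delta$. Lemma 4 gives a time $\tau<t$, which we call the *parent* of $(t,j)$, and a signed shift $\Lambda$. We fix these choices once. Taking $t_0$ in the lemma to be the first time of the round containing $t$ places the parent in an earlier round.

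User 1 *deviates* at $(t,j)$ if it does not name $\rho_t$ or if $f_t^j\ne\pm\Lambda\xi_\tau$. User 2 deviates if it does not name $\rho_t$ or if $g_t^j\ne\pm\Lambda m_\tau$. Each of these events has probability at most $\omega'=5\delta+\omega(6\delta)$.

A *path* is a sequence $t^*=t_0>t_1>\dots>t_L$, together with indices $j_r$, in which $t_{r+1}$ is the parent of $(t_r,j_r)$. In particular, $t_0,\dots,t_{L-1}$ are faithful. For a given path, let $\mathcal A$ be the event that User 1 deviates at some $(t_r,j_r)$, and define $\mathcal B$ likewise for User 2. These events are determined by $A^n$ and $B^n$, respectively.

### Errors Do Not Accumulate

**Lemma 5.** For every path, $x=\max\{\Pr(\mathcal A),\Pr(\mathcal B)\}$ is at most $2N\epsilon$, and $t_L$ is faithful.

*Proof.* We first show that

$$x/N\le\epsilon+x^{7/6}.\tag{14}$$

Partition $\mathcal A$ into the events $\mathcal A_r$ that $r$ is the smallest index at which User 1 deviates. Let $\tau=t_{r+1}$, and let $f$, $g$ and $\Lambda$ belong to $(t_r,j_r)$. Let $\mathcal Z_r$ be the event that User 1 does not name $\rho_{t_r}$ or that $\mathrm{val}(f,\Lambda m_\tau)=0$.

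On $(\mathcal A_r\cap\mathcal Z_r)\setminus\mathcal B$ we have $\pi_{t_r}=0$. Neither user deviates at a smaller index, so a token of value $0$ is submitted at each of $t_{r-1},\dots,t_0$ in turn. Thus $\pi_{t^*}=0$, which is an event of probability at most $\epsilon$.

We claim that $\Pr(\mathcal Z_r|A^n)\ge1/N$ on $\mathcal A_r$. This is immediate if User 1 names another rule. Otherwise $\Lambda^{-1}f\ne\pm\xi_\tau$. Condition also on $\mathcal F_{\tau-1}$. Because $A_{\tau+1}^n$ is independent of $\mathcal F_\tau$, the table $m_\tau$ still has the conditional law described before (10). There are three cases.

- The supports of $\Lambda^{-1}f$ and $\xi_\tau$ differ. Then one of the three products is an independent uniform sign, so the value is $0$ with probability at least $1/2$.
- The supports agree and $\pi_\tau\ne0$. Then the value is always $0$.
- The supports agree and $\pi_\tau=0$. Then at most two of the six possible vectors $\eta_\tau$ give a nonzero value.

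This proves the claim. Summing over $r$ gives $\Pr(\mathcal A)/N\le\epsilon+\Pr(\mathcal A\cap\mathcal B)$.

The same argument applies to User 2, once we bound the probability that $\mathrm{val}(\Lambda\xi_\tau,g)=0$ when $g\ne\pm\Lambda m_\tau$. Condition on $(B^n,\mathcal F_{\tau-1},c_\tau)$. The position $i_\tau$ remains uniform and independent of $\eta_\tau$, whose law is unchanged. The vector $\Lambda^{-1}g\odot m_\tau$ is nonconstant. Since $a_q$ generates $\mathbb Z_N$, this vector is nonconstant on some triple of the output type $q$.

Hence the value is $0$ with probability at least $1/N$ if $\pi_\tau\ne0$. If $\pi_\tau=0$, the probability is at least $2/3$, as in the third case above. So $\Pr(\mathcal B)/N\le\epsilon+\Pr(\mathcal A\cap\mathcal B)$. Lemma 3(c) now gives (14).

We finish by induction on $L$. For $L=0$ we have $x=0$. Adding one step to a path that satisfies the lemma gives $x\le2N\epsilon+\omega'$. For small $\epsilon$ this is at most $(2N)^{-6}$. Then $x^{7/6}\le x/(2N)$, and (14) improves the bound to $x\le2N\epsilon$.

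Outside $\mathcal A\cup\mathcal B$, the event $\pi_{t^*}=\theta$ implies $\pi_{t_L}=\theta\chi\chi'$. Here $\chi$ is the product of the signs that User 1 applied to its shifted claims along the path, set to $+1$ on $\mathcal A$. The sign $\chi'$ is defined in the same way for User 2. The exceptional probability is at most $\epsilon+4N\epsilon=\delta$, so $t_L$ is faithful. ∎

### Extracting a Solution

Let $\mathcal T$ be the set of endpoints of paths. By Lemma 5, all of them are faithful. For $t\in\mathcal T$, give each new variable $z$ of $\rho_t$ the name $(t,z)$, with color $c_{t,z}$. Distinct names have independent uniform colors.

We go through $\mathcal T$ in increasing order. We show that $\rho_t$ applies to the atoms derived at the parents of $t$, and we let its conclusion be the atom derived at $t$. For the start rule there is nothing to check. For any other rule, two things must be verified.

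*The predicates match.* Let $\tau$ be the parent of $(t,j)$. With positive probability, $\pi_t$ and $\pi_\tau$ are nonzero, the rules $\rho_t$ and $\rho_\tau$ are named, and User 1 does not deviate at $(t,j)$. On this event $f_t^j$ has the type of $\xi_\tau$. So the $j$-th premise of $\rho_t$ has the same predicate as the conclusion of $\rho_\tau$.

*Repeated variables receive the same name.* Take an occurrence of a variable in a premise of $\rho_t$. Let $(t',z')$ be the name in the corresponding place of the parent's atom. This name was passed from $t'$ to $t$ through a chain of parents. Preceding that chain by a path from $t^*$ to $t$ gives a path from $t^*$ to $t'$.

With probability at least $1-6\delta$, we have $\pi_{t^*}=\theta$, nobody deviates on this path, and User 1 names $\rho_{t'}$ at time $t'$. All results along the path are then nonzero, so the claims fit at every step. The bit submitted at the chosen occurrence therefore equals $c_{t',z'}$.

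When the claims fit, two occurrences of one variable carry the same bit. If they had different names, two independent uniform bits would agree with probability at least $1-12\delta>1/2$. This is impossible.

The applications indexed by $\mathcal T$ thus form a solution, ending with the goal rule at $t^*$. Parents lie in earlier rounds, so its depth is at most $D$. ∎

## Appendix D: Proof of Proposition 2

### A Chain of Executions

An *execution* consists of $V_1,V_2$ and all inputs and outputs of one run of the code. Form the two-sided Markov chain

$$\cdots-Y^{j-1}-\Omega^j-C^j-\bar\Omega^j-Y^j-\cdots\tag{15}$$

by alternately resampling an execution given its $Y_3^n$ and given its $Y_4^n$. Every $\Omega^j$ and $\bar\Omega^j$ has the true law of an execution. The two share User 4's sequence $C^j$, and their sequences for User 3 are $Y^{j-1}$ and $Y^j$. The chain is stationary and reversible.

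Let $G_t^j=1$ if the selections at time $t$ in $\Omega^j$ and $\bar\Omega^j$ are equal and nonzero, and let $G_t^j=0$ otherwise. Put

$$G_t[a,b]=\prod_{j=a}^bG_t^j,\qquad\mu(\ell)=\frac1n\sum_tE\,G_t[1,\ell],$$

with $\mu(0)=1$. The function $\mu$ is nonincreasing and nonnegative.

The differences $\mu(\ell-1)-\mu(2\ell)$ telescope along $\ell=1,3,7,15,\dots$. Hence some $\ell<2^{\lceil1/\gamma\rceil}$ satisfies

$$\mu(\ell-1)-\mu(2\ell)\le\gamma.\tag{16}$$

Fix this $\ell$. Write $G_t=G_t[1,\ell]$ and $U_t=G_tY_t^0$, and let $G$ and $U$ be the corresponding sequences. When $G_t=1$, the bit $Y_t^0$ is carried unchanged along the segment, so $U_t=G_tY_t^\ell$ as well.

### Evolution in Time

The probability of an execution is the probability of $(V_1,V_2)$ times a product over $t$. The factor at time $t$ has three parts:

- the uniform law of $\Pi_t$, which together with the past determines $h_t$;
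- the law of $(S_t,Y_{3,t})$ given $h_t$, both of whose marginals are uniform;
- the law of $(c_t,i_t,u_t,m_t)$ given the past and $\Pi_t$.

The sequences $Y_3^n$ and $Y_4^n$ are uniform. So the joint law of $\Omega^1,\bar\Omega^1,\dots,\Omega^\ell,\bar\Omega^\ell$ is the product of their laws, multiplied by $8^n$ for each shared $C^j$ and by $2^n$ for each shared $Y^j$. When these factors are grouped by time, each group is a normalized conditional law.

It follows that, given the past of the whole segment and all its selections at time $t$, the variables $Y_t^0,S_t^1,Y_t^1,\dots,S_t^\ell,Y_t^\ell$ form a Markov chain with uniform marginals. In this chain $Y_t^j=Y_t^{j-1}$ if $G_t^j=1$, and the two are independent otherwise.

The conditional entropy of $(Y_t^0,Y_t^\ell)$ is therefore $2-G_t$. The chain rule gives

$$I(Y^0;Y^\ell)\le n\mu(\ell).\tag{17}$$

Also, $Y_t^0$ is uniform given $(U^{t-1},G_t)$, and $G_t=|U_t|$. Hence

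$$H(U)=n\mu(\ell)+\sum_tH(G_t|U^{t-1}).\tag{18}$$

### The Surviving Bits Account for the Key

The expected Hamming distance between $G$ and $G[1-\ell,0]$ is $2n(\mu(\ell)-\mu(2\ell))$, which is at most $2\gamma n$. These two sequences are conditionally independent given $Y^0$. Hence

$$H(G|Y^0)\le H(G\mid G[1-\ell,0])\le nH_b(2\gamma).$$

Comparing $G$ with $G[\ell+1,2\ell]$ in the same way gives $H(G|Y^\ell)\le nH_b(2\gamma)$.

Let $K^j$ be User 3's key computed from $Y^j$, and put $P_e=\Pr\{K\ne\hat K\}$. Both $K^{j-1}$ and $K^j$ equal User 4's key computed from $C^j$, each except with probability $P_e$. So $\Pr\{K^0\ne K^\ell\}\le2\ell P_e$. The key takes at most $2^n$ values, and Fano's inequality gives $H(K^0|Y^\ell)\le1+2\ell nP_e$.

Any random variable $Z$ satisfies $H(Z)\le I(Y^0;Y^\ell)+H(Z|Y^0)+H(Z|Y^\ell)$. Apply this to $Z=(K^0,U)$, use (17), and subtract (18). The terms $n\mu(\ell)$ cancel, leaving

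$$H(K^0|U)+\sum_tH(G_t|U^{t-1})\le2nH_b(2\gamma)+1+2\ell nP_e.\tag{19}$$

### The Pads Reveal the Surviving Bits

Let $\bar h_t$ be the selection at time $t$ in $\bar\Omega^1$. For a sign $\sigma$, put

$$q_{t,\sigma}=\Pr\{\bar h_t=\sigma,\ G_t[2,\ell]=1\mid C^1\}.$$

Given $C^1$, the two halves of the chain (15) are independent and are mirror images in law. Therefore

$$\frac1n\sum_{t,\sigma}Eq_{t,\sigma}^2=\mu(2\ell-1),\qquad\frac1n\sum_{t,\sigma}Eq_{t,\sigma}\le\mu(\ell-1).$$

By (16), $\frac1n\sum_{t,\sigma}E[q_{t,\sigma}(1-q_{t,\sigma})]\le\gamma$.

Let $\mathbf S$ be the pad sequence in $C^1$, and put $\sigma_t=\sigma_t(\mathbf S)$. Assumption (7) gives $1-q_{t,-\sigma_t}\ge\epsilon_0$. Hence

$$\frac1n\sum_t\Pr\{G_t=1,\ \bar h_t=-\sigma_t\}\le\frac1n\sum_tEq_{t,-\sigma_t}\le\frac{\gamma}{\epsilon_0}.$$

Outside the event on the left, $U_t=G_t\mathbf S_{t,\sigma_t}$. Given $G_t$, the variable $U_t$ takes at most two values. Fano's inequality and the concavity of $H_b$ give

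$$\sum_tH(U_t|G_t,\mathbf S)\le nH_b(\gamma/\epsilon_0).\tag{20}$$

Finally, by the chain rule,

$$H(K^0|\mathbf S)\le H(K^0|U)+\sum_tH(G_t|U^{t-1})+\sum_tH(U_t|G_t,\mathbf S).$$

Both $K^0$ and $\mathbf S$ belong to the execution $\Omega^1$, so they have the joint law of $(K,S^n)$. Combining (19) and (20) with $\ell<2^{\lceil1/\gamma\rceil}$ proves (8). ∎

## References

[1] S. Salimi, M. Bloch, F. Gabry, M. Skoglund, and P. Papadimitratos, "Strong secrecy in pairwise key agreement over a generalized multiple access channel," arXiv:1603.05399, 2016.

[2] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[3] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I: Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[4] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

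[5] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[6] P. Gács and J. Körner, "Common information is far less than mutual information," *Probl. Control Inf. Theory*, vol. 2, 1973.

[7] E. Chitambar, B. Fortescue, and M.-H. Hsieh, "Distributions attaining secret key at a rate of the conditional mutual information," arXiv:1502.04430, 2015.

[8] C. Chan, M. Mukherjee, P. K. Vippathalla, and Q. Zhou, "Multiterminal secret key agreement with nearly no discussion," arXiv:1904.11383, 2019.

[9] A. Gohari, O. Günlü, and G. Kramer, "Coding for positive rate in the source model key agreement problem," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[10] D. Elkouss and D. Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable," *Nature Commun.*, vol. 9, 2018.

[11] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

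[12] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[13] M. Xiao, "The uncomputability of quantum capacity," arXiv:2612.19998, 2026.

[14] C. Beeri and M. Y. Vardi, "The implication problem for data dependencies," in *Proc. ICALP*, 1981.

[15] U. Feige and A. Shamir, "Multi-oracle interactive protocols with constant space verifiers," *J. Comput. Syst. Sci.*, vol. 44, 1992.

[16] S. Dziembowski, K. Pietrzak, and D. Wichs, "Non-malleable codes," *J. ACM*, vol. 65, 2018.

[17] B. Lang, T. Vértesi, and M. Navascués, "Closed sets of correlations: Answers from the zoo," arXiv:1402.2850, 2014.

[18] S. Beigi and A. Gohari, "Monotone measures for non-local correlations," arXiv:1409.3665, 2014.

[19] E. Friedgut, G. Kalai, and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Adv. Appl. Math.*, vol. 29, 2002.

[20] N. Brunner and P. Skrzypczyk, "Nonlocality distillation and postquantum theories with trivial communication complexity," *Phys. Rev. Lett.*, vol. 102, 2009.

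[21] E. L. Post, "Recursive unsolvability of a problem of Thue," *J. Symbolic Logic*, vol. 12, 1947.

[22] L. H. Ozarow and A. D. Wyner, "Wire-tap channel II," *AT&T Bell Lab. Tech. J.*, vol. 63, 1984.

[23] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.
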